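\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumerate}
\usepackage[margin=1.25in]{geometry}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Optimal Randomization at an Arbitrary Treated Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A researcher must treat $m$ of $N$ units, each with the same probability, and can rank the units by an index of their expected outcomes. For every $m$ and $N$, I construct a design that uses only the ranking and exactly minimizes the mean-squared error of the difference-in-means estimator among all designs in which no two assignments are positively correlated. Under every convex loss, its imbalance in the index is also weakly smaller than that of every negatively associated design. At treated fraction one half, the design is matched pairs. Unless one arm size divides $N$, it strictly improves on the optimal stratification and on ordered pivotal sampling for every index without ties.
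\end{abstract}

This paper asks what should take the place of matched pairs when the number of treatment slots is not half the number of units. Suppose $m$ of $N$ units are to be treated, each with probability $\tau=m/N$. Bai (2022) finds the best stratified design. If $\tau=1/2$, it pairs units that are adjacent in an index of expected outcomes. If $\tau=l/k$ in lowest terms, it treats $l$ units in each group of $k$ consecutive units.

This answer depends erratically on $\tau$. With 26 slots for 52 units, it consists of 26 pairs. With 31 slots, an example Bai raises in his Remark C.1, the only stratification that treats the same fraction everywhere has a single stratum and ignores the ranking. He suggests an approximation for that case. One would like to know whether an exact counterpart of matched pairs exists outside the class of stratifications.

Stratified designs and their mixtures have a property that makes sense at every $\tau$: no two assignments are positively correlated. This property bounds the damage done by a wrong ranking. I optimize over all designs that have it. The problem is a linear program in $\binom Nm$ variables whose objective depends on the values of the index, so there is no evident reason for the ranking alone to determine a solution.

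In Section \ref{sec:opt}, I show that it does, for every $m$ and $N$, and I give the solution and its mean-squared error (MSE) in closed form. The solution treats one unit in each of $m$ strata. A unit on the boundary between two strata joins one of them by an independent coin flip, and its two neighbors absorb the resulting change in probability. I call this the boundary-coin design.

In Section \ref{sec:loss}, I show that squared error plays no special role. The ex-post bias of the boundary-coin design is smaller in the convex order than that of every negatively associated design. When the noise is additive and independent of the covariates, the same holds for the estimator itself. At $\tau=1/2$, this extends the optimality of matched pairs in both the class of designs and the class of losses.

Section \ref{sec:compare} determines when the improvement over existing designs is strict. Section \ref{sec:limits} shows that a design optimal for all indices with a given ranking may fail to exist if positive correlations or unequal treatment probabilities are allowed. Section \ref{sec:discuss} discusses practice.

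\paragraph{Related Literature} The closest optimality results are Theorems 2.1 and C.1 of Bai (2022), which optimize over stratifications. Azriel, Krieger, and Kapelner (2022) study block designs under unequal allocation. Cytrynbaum (2023) and Morrison and Owen (2024) allow arbitrary correlations at $\tau=1/2$. Their optimum needs the values of the index, solves a knapsack problem, and is determined by a single coin flip.

The closest design is ordered pivotal sampling (Fuller, 1970; Deville and Till\'e, 1998). Chauvet (2012, 2019) shows that it coincides with Deville's systematic sampling and with the procedure of Chromy (1979). I take from this literature the device of cutting the cumulated probabilities at the integers and splitting the boundary units. Pivotal sampling passes the effect of each boundary on to later strata, whereas my design confines it to two neighbors. In survey sampling, negative correlation is known as the condition of Sen (1953) and Yates and Grundy (1953). Theorem \ref{thm:mse} therefore also gives the best equal-probability sampling design satisfying that condition for a monotone population.

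Li, Wang, Deng, and Liu (2022) show that ordered stratified resampling minimizes the variance among schemes with independent draws. Their schemes may select a unit twice, which an experiment cannot do. Goldstein, Rinott, and Scarsini (2011) compare nested stratifications in the convex order. Shao (2000) bounds sums of negatively associated variables from above in that order. Theorem \ref{thm:convex} bounds them from below when the total is fixed. Its proof borrows the strategy of replacing one term at a time, with a correction for the dependence at each boundary.

\section{Setup and Notation}
Let $((Y_i(1),Y_i(0),X_i):1\le i\le N)$ be i.i.d.\ potential outcomes and covariates, where the outcomes have finite second moments. The analysis is conditional on the covariates. Fix $0<m<N$, let $\tau=m/N$, and let $D_i\in\{0,1\}$ denote treatment status. A \emph{design} is a distribution of $D=(D_1,\dots,D_N)$ satisfying the following assumption.

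\begin{assumption}
Given the covariates, $D$ is independent of the potential outcomes, $\sum_iD_i=m$, and $E[D_i]=\tau$ for all $i$.
\end{assumption}

Write $\mu_d(X_i)$ and $\sigma_d^2(X_i)$ for the conditional mean and variance of $Y_i(d)$. Let $\hat\theta$ be the difference in means and $\theta_N=N^{-1}\sum_i(\mu_1(X_i)-\mu_0(X_i))$. Following Bai (2022), define the index and the imbalance in it by
\[ g_i=\frac{\mu_1(X_i)}{\tau}+\frac{\mu_0(X_i)}{1-\tau},\qquad G(D)=\sum_ig_i(D_i-\tau). \]
The ex-post bias $E[\hat\theta\mid D]-\theta_N$ equals $G(D)/N$. With $V(D)=\var[G(D)]$, the law of total variance gives
\begin{equation}\label{eq:mse}
E[(\hat\theta-\theta_N)^2]=\frac1{N^2}\sum_i\Big(\frac{\sigma_1^2(X_i)}{\tau}+\frac{\sigma_0^2(X_i)}{1-\tau}\Big)+\frac{V(D)}{N^2}.
\end{equation}
Only the last term depends on the design.

Let $w_{ij}=-\cov[D_i,D_j]$. Because the number treated is fixed, $\sum_{j\ne i}w_{ij}=\tau(1-\tau)$ and
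\begin{equation}\label{eq:syg}
V(D)=\sum_{i<j}w_{ij}(g_i-g_j)^2.
\end{equation}
A design is \emph{negatively correlated} if $w_{ij}\ge0$ for all $i\neq j$. Denote this class by $\mathcal N$. It contains every stratified design that treats the fraction $\tau$ in each stratum, and it is closed under mixing. By \eqref{eq:syg}, every $D\in\mathcal N$ satisfies $V(D)\le2\tau(1-\tau)\sum_i(g_i-\bar g)^2$, where $\bar g$ is the average index. Thus $V$ is at most twice its value under complete randomization, however wrong the ranking is.

I make two normalizations. First, the units are labeled so that $g_1\ge\dots\ge g_N$. If the index is monotone in a scalar covariate, such as the baseline outcome, sorting on that covariate is enough. The direction is immaterial, because the results can be applied to $-g$. Second, $\tau\le1/2$. If $\tau>1/2$, the construction below is used to select the controls. Passing from $D$ to $1-D$ preserves covariances and only changes the sign of the imbalance, so the results carry over.

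\section{Optimal Design}\label{sec:opt}
Give unit $i$ the interval $((i-1)\tau,i\tau]$, and cut $(0,m]$ at the integers. For $0\le s\le m$, define
\[ i_s=\lceil s/\tau\rceil,\qquad b_s=i_s\tau-s\in[0,\tau),\qquad a_s=\tau-b_s. \]
For $s\ge1$, the interval of unit $i_s$ has length $a_s$ to the left of $s$ and length $b_s$ to the right. Note that $i_0=0$, $i_m=N$, and $b_0=b_m=0$. Also, $i_s-i_{s-1}\ge2$ because $\tau\le1/2$.

The \emph{boundary-coin design} $D^*$ is generated as follows.
\begin{enumerate}[(a)]
\item Give every unit weight $\tau$. Put the units strictly between $i_{s-1}$ and $i_s$ in stratum $s$.
\item Flip an independent coin for each $1\le s\le m$. With probability $a_s/\tau$, put unit $i_s$ in stratum $s$ and set $\xi_s=b_s$. Otherwise, put it in stratum $s+1$ and set $\xi_s=-a_s$. Subtract $\xi_s$ from the weight of unit $i_s-1$ and add $\xi_s$ to the weight of unit $i_s+1$.
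\item Independently across strata, treat one unit in each stratum, using the weights as probabilities.
\end{enumerate}
If $b_s=0$, and in particular if $s=m$, the coin is degenerate and no weight moves. Set $\xi_0=0$. For every $s$, $E[\xi_s]=0$ and $E[\xi_s^2]=a_sb_s$.

For example, let $N=5$ and $m=2$. With probability $1/2$, the strata are $\{1,2,3\}$ and $\{4,5\}$, with weights $(2,1,2)/5$ and $(3,2)/5$. Otherwise they are $\{1,2\}$ and $\{3,4,5\}$, with weights $(2,3)/5$ and $(2,1,2)/5$.

Step (c) is well defined. Units $i_{s-1}$ and $i_s$ contribute $b_{s-1}-\xi_{s-1}$ and $a_s+\xi_s$ to stratum $s$, and both numbers lie in $\{0,\tau\}$. The units between them contribute $(i_s-i_{s-1}-1)\tau+\xi_{s-1}-\xi_s$, so the total is one. A weight adjusted by one coin is nonnegative because $|\xi_s|\le\tau$. A weight adjusted by two coins belongs to the only unit between two boundary units, so it is at least $1-2\tau\ge0$.

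To compare $D^*$ with other designs, I work with cumulative counts. For any design and $0\le j\le N$, let
\[ Z_j=\sum_{i\le j}D_i-\lfloor j\tau\rfloor,\qquad \alpha_j=E[Z_j]=j\tau-\lfloor j\tau\rfloor. \]
The sets $J_s=\{i_{s-1},\dots,i_s-1\}$, $1\le s\le m$, partition $\{0,\dots,N-1\}$, and $\lfloor j\tau\rfloor=s-1$ on $J_s$. Hence $Z_j$ is integer valued and nondecreasing in $j$ on each $J_s$. At the boundaries,
\begin{equation}\label{eq:bdry}
Z_{i_s}\in\{Z_{i_s-1}-1,\,Z_{i_s-1}\},\qquad \alpha_{i_s-1}=1-a_s,\qquad \alpha_{i_s}=b_s.
\end{equation}
Let $\Delta_j=g_j-g_{j+1}\ge0$ for $1\le j<N$. Set $\Delta_0=1$, a value that is immaterial because $Z_0=0$. Summation by parts gives
\begin{equation}\label{eq:parts}
G(D)=\sum_{s=1}^m(W_s-E[W_s]),\qquad W_s=\sum_{j\in J_s}\Delta_jZ_j,
\end{equation}
where $E[W_s]$ is the same for all designs.

Stars denote these quantities under $D^*$. For $j\in J_s$, $Z_j^*$ indicates that the unit treated in stratum $s$ has label at most $j$. Cumulating the weights, I can therefore write
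\begin{equation}\label{eq:rep}
Z_j^*=I\big\{U_s\le\alpha_j-\xi_{s-1}I\{j=i_{s-1}\}-\xi_sI\{j=i_s-1\}\big\},\qquad j\in J_s,
\end{equation}
where the $U_s$ are uniform on $(0,1)$ and independent of each other and of the coins. It follows that $E[Z_j^*]=\alpha_j$, so $E[D_i^*]=\tau$ and $D^*$ is a design. It also follows that for $0\le j\le r<N$,
\begin{equation}\label{eq:cov}
\cov[Z_j^*,Z_r^*]=\begin{cases}
\alpha_j(1-\alpha_r)&\text{if $j$ and $r$ lie in the same $J_s$},\\
a_sb_s&\text{if }(j,r)=(i_s-1,i_s),\\
0&\text{otherwise}.
\end{cases}
\end{equation}

The unit treated in stratum $s$ has distribution $P_s$, which puts mass $b_{s-1}$ on $i_{s-1}$, mass $a_s$ on $i_s$, and mass $\tau$ on each unit between them. Moreover, $W_s^*+g_{i_s}$ is the index of that unit. So for every vector $g$, monotone or not,
\begin{equation}\label{eq:vstar}
V(D^*)=\sum_{s=1}^m\sum_{i<j}P_s(i)P_s(j)(g_i-g_j)^2+2\sum_{s=1}^{m-1}a_sb_s\Delta_{i_s-1}\Delta_{i_s}.
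\end{equation}
Substitute $2\Delta_{i-1}\Delta_i=(g_{i-1}-g_{i+1})^2-\Delta_{i-1}^2-\Delta_i^2$ and compare with \eqref{eq:syg}. The only coefficients that the second sum lowers are
\[ w^*_{i_s-1,i_s}=\tau a_s-a_sb_s=a_s^2,\qquad w^*_{i_s,i_s+1}=\tau b_s-a_sb_s=b_s^2, \]
and both remain nonnegative. This proves the first of two intermediate results.

\begin{lemma}\label{lem:neg}
$D^*$ is a negatively correlated design.
\end{lemma}

The second is a deterministic inequality, proved in the appendix. It allows for competitors whose counts $Z_j$ leave $\{0,1\}$.

\begin{lemma}\label{lem:chain}
Let $z_1\le\dots\le z_q$ be integers, let $d_1,\dots,d_q\ge0$, and let $M_j=\sum_{r\ge j}d_r$, with $M_{q+1}=0$. For every convex $\varphi:\mathbf R\to\mathbf R$,
\begin{equation}\label{eq:chain}
\varphi\Big(\sum_jd_jz_j\Big)\ge\varphi(0)+\sum_jz_j\big(\varphi(M_j)-\varphi(M_{j+1})\big).
\end{equation}
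Equality holds if all $z_j\in\{0,1\}$. If all $d_j>0$ and $\varphi(t)=t^2$, it holds only then.
\end{lemma}

Now take any $D\in\mathcal N$. Apply Lemma \ref{lem:chain} to $(Z_j:j\in J_s)$ with $d_j=\Delta_j$ and $\varphi(t)=t^2$. The right-hand side of \eqref{eq:chain} has the same expectation under all designs, and equality holds under $D^*$. Hence
\begin{equation}\label{eq:within}
\var[W_s]\ge\var[W_s^*].
\end{equation}
Next, \eqref{eq:bdry} shows that $Z_{i_s}(Z_{i_s-1}-1)$ is a product of two equal or consecutive integers, so it is nonnegative. Therefore
\begin{equation}\label{eq:adj}
\cov[Z_{i_s-1},Z_{i_s}]\ge b_s-(1-a_s)b_s=a_sb_s.
\end{equation}
Finally, the fixed total and negative correlation give, for $j\le r$,
\begin{equation}\label{eq:far}
\cov[Z_j,Z_r]=-\cov\Big[\sum_{i\le j}D_i,\sum_{i>r}D_i\Big]\ge0.
\end{equation}

Expand the variance of \eqref{eq:parts} into the terms $\var[W_s]$ and the terms $2\Delta_j\Delta_r\cov[Z_j,Z_r]$ with $j<r$ in different sets $J_s$. By \eqref{eq:cov} and \eqref{eq:within}--\eqref{eq:far}, each term is at least its counterpart under $D^*$. So $V(D)\ge V(D^*)$.

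If all $\Delta_j>0$ and $V(D)=V(D^*)$, then each term equals its counterpart. Lemma \ref{lem:chain} then forces $Z_j\in\{0,1\}$ for all $j$, which gives the first line of \eqref{eq:cov} for $D$. The cross terms give the other two lines. I have proved the following theorem.

\begin{theorem}\label{thm:mse}
For every $m$, $N$, and $g_1\ge\dots\ge g_N$, the boundary-coin design minimizes the MSE over $\mathcal N$. The minimum is given by \eqref{eq:mse} and \eqref{eq:vstar}. If $g_1>\dots>g_N$, every minimizer has the same covariance matrix as $D^*$.
\end{theorem}

\begin{remark}\label{rem:weak}
Negative correlation of the competitor enters only through \eqref{eq:far}. Theorem \ref{thm:mse} therefore holds over the larger class of designs with $\cov[Z_j,Z_r]\ge0$ for all $j$ and $r$.
\end{remark}

\begin{remark}
The first sum in \eqref{eq:vstar} is the variance under independent draws from $P_1,\dots,P_m$, the scheme of Li et al.\ (2022). The second is the exact cost of not being able to treat a boundary unit twice.
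\end{remark}

\section{General Loss Functions}\label{sec:loss}
Pairwise correlations do not control losses other than squared error, so this section uses a dependence condition that goes beyond them. A design is \emph{negatively associated} if nondecreasing functions of disjoint sets of assignments always have nonpositive covariance (Joag-Dev and Proschan, 1983). Examples include stratified randomization, pivotal sampling in any fixed order, and all strongly Rayleigh designs (Borcea, Br\"and\'en, and Liggett, 2009; Br\"and\'en and Jonasson, 2012).

I need only one consequence of negative association, in the spirit of the sequential conditions of R\"uschendorf (2004). Let $\mathcal A$ be the class of designs such that
\begin{equation}\label{eq:A}
E[f(Z_0,\dots,Z_j)Z_j]\ge\alpha_jE[f(Z_0,\dots,Z_j)]
\end{equation}
for every $j$ and every coordinatewise nondecreasing $f$.

Every negatively associated design lies in $\mathcal A$. Indeed, $f(Z_0,\dots,Z_j)$ is nondecreasing in $D_1,\dots,D_j$, while $Z_j$ equals a constant minus $\sum_{i>j}D_i$. Mixtures of such designs also lie in $\mathcal A$, because \eqref{eq:A} is linear in the distribution of $D$.

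The design $D^*$ lies in $\mathcal A$ as well. By \eqref{eq:rep}, every $Z_j^*$ is a nonincreasing function of the independent variables $(U_s,\xi_s:1\le s\le m)$. Two bounded nonincreasing functions of independent variables have nonnegative covariance (Esary, Proschan, and Walkup, 1967), which gives \eqref{eq:A}.

\begin{theorem}\label{thm:convex}
Let $g_1\ge\dots\ge g_N$, let $D\in\mathcal A$, and let $\varphi:\mathbf R\to\mathbf R$ be convex.
\begin{enumerate}[\rm(a)]
\item $E[\varphi(G(D^*))]\le E[\varphi(G(D))]$.
\item Suppose that for each $d$, the residual $Y_i(d)-\mu_d(X_i)$ is independent of $X_i$. Then $D^*$ minimizes $E[\varphi(\hat\theta-\theta_N)]$ over $\mathcal A$.
\item If $g_1>\dots>g_N$, then $D^*$ is the only design in $\mathcal A$ that minimizes the MSE.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Part (b) covers absolute error, asymmetric losses, and exponential moments. It permits heterogeneous treatment effects and different residual distributions in the two arms.

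\begin{remark}
The optimum need not be negatively associated. Let $N=7$ and $m=2$. Under $D^*$, the event that units 4, 6, and 7 are all untreated has probability $11/49$. Its intersection with $\{D_3^*=1\}$ has probability $3/49$. Hence
\[ \cov[D_3^*,\max(D_4^*,D_6^*,D_7^*)]=1/343>0. \]
By part (c), for any index without ties, $D^*$ then has strictly smaller MSE than every negatively associated design.
\end{remark}

\section{Comparison with Existing Designs}\label{sec:compare}
Write $\tau=l/k$ in lowest terms, still with $\tau\le1/2$. If $l=1$, all coins are degenerate, and $D^*$ treats one unit in each group of $k$ consecutive units. In that case, Theorems \ref{thm:mse} and \ref{thm:convex} show that Bai's design is optimal well beyond stratifications. The next theorem shows that this is the only such case.

\begin{theorem}\label{thm:strict}
Suppose $l\ge2$ and $g_1>\dots>g_N$. Then $D^*$ has strictly smaller MSE than every stratified design with treated fraction $\tau$ in each stratum, and than ordered pivotal sampling. If the $g_i$ are equally spaced, every such stratified design $D$ satisfies $V(D)\ge l^2V(D^*)/15$.
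\end{theorem}

Table \ref{tab:v} reports $V$ for an equally spaced index. Most of the gain over stratification is already obtained by pivotal sampling. In these examples, $D^*$ lowers $V$ by a further 7 to 12 percent.

\begin{table}[ht]
\centering
\caption{The design term $V$ for $g_i=-i$, rounded to three decimals}\label{tab:v}
\begin{tabular}{ccrrr}
\toprule
$m$&$N$&Best stratification&Ordered pivotal&Boundary-coin\\
\midrule
2&5&3.000&1.300&1.200\\
3&7&8.000&1.909&1.714\\
3&10&19.250&3.275&3.050\\
9&20&173.250&5.710&5.030\\
\bottomrule
\end{tabular}
\end{table}

With 31 slots for 52 units and the same index, complete randomization gives $V=2875.25$, and $D^*$ gives $V=13.59$. Bai's approximation treats 6 of 10 units in each of five strata and 1 of 2 in a sixth. With consecutive strata it gives $\var[\sum_ig_iD_i]=110.25$, and its treatment probabilities are not all equal.

\section{Scope of the Results}\label{sec:limits}
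Call a design \emph{uniformly optimal} in a class if it minimizes $\var[\sum_ig_iD_i]$ over that class for every nonincreasing $g$. Theorem \ref{thm:mse} says that $\mathcal N$ always contains such a design. Neither negative correlation nor equal probabilities can simply be dropped.

\begin{theorem}\label{thm:limits}
Neither of the following classes contains a uniformly optimal design:
\begin{enumerate}[\rm(a)]
\item all designs with $N=6$ and $m=3$;
\item all negatively correlated assignment schemes that treat two of seven units with marginal probabilities $p=(4,1,1,4,1,1,4)/8$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some unequal probabilities $p_i\in(0,1/2]$ are covered. Replace $j\tau$ by $\sum_{i\le j}p_i$ and let $i_s$ be the first unit at which this sum reaches $s$. Let $b_s$ be the excess over $s$ and $a_s=p_{i_s}-b_s$. Start from the weights $p_i$ and use the coin probabilities $a_s/p_{i_s}$. Suppose $b_s\le p_{i_s-1}$ and $a_s\le p_{i_s+1}$ whenever $b_s>0$. Then the weights are nonnegative, and so are the two lowered coefficients, $a_s(p_{i_s-1}-b_s)$ and $b_s(p_{i_s+1}-a_s)$. The proofs of Theorems \ref{thm:mse} and \ref{thm:convex}(a) then apply to $\sum_ig_i(D_i-p_i)$ without further change.
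\end{remark}

\section{Discussion and Recommendations for Empirical Practice}\label{sec:discuss}
A researcher with a fixed number of slots and a credible ranking does not need to round the treated fraction to one with a small denominator. The boundary-coin design takes $O(N)$ operations after sorting. It should be analyzed with the ordinary difference in means, which is unbiased because the coins are part of the randomization. Since $Z_j^*\in\{0,1\}$, at every treated fraction
\[ |G(D^*)|\le g_1-g_N,\qquad V(D^*)\le(g_1-g_N)^2/4. \]

The results concern finite samples. For fixed $k$ and a bounded index, the design term in \eqref{eq:mse} is $O(N^{-2})$ under the best stratification too, so the gain is of second order. It matters most when $k$ is not small relative to $N$. Randomization tests of sharp null hypotheses can be run by redrawing the coins and the assignments. I do not study variance estimation.

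\appendix
\section{Proofs of Main Results}

\subsection{Proof of Lemma \ref{lem:chain}}
Both sides of \eqref{eq:chain} are linear in $\varphi$, and they agree when $\varphi$ is affine. On the finitely many points involved, a convex function equals an affine function plus a nonnegative combination of functions $(t-c)^+$. It therefore suffices to take $\varphi(t)=(t-c)^+$.

Write $T=\sum_jd_jz_j$. If $c\le0$, the right-hand side is $T-c$. If $c\ge M_1$, it is zero. Both are at most $(T-c)^+$.

If $0<c<M_1$, choose $u$ with $M_{u+1}\le c<M_u$. The right-hand side is $\sum_je_jz_j$, where $e_j=d_j$ for $j<u$, $e_u=M_u-c\in[0,d_u]$, and $e_j=0$ for $j>u$. If $z_u\le0$, this sum is nonpositive. If $z_u\ge1$, then
\[ T-\sum_je_jz_j=\sum_{j\ge u}(d_j-e_j)z_j\ge\sum_{j\ge u}(d_j-e_j)=c. \]
In either case the sum is at most $(T-c)^+$, which proves \eqref{eq:chain}. If all $z_j\in\{0,1\}$, the right-hand side of \eqref{eq:chain} telescopes to $\varphi(T)$.

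Now let all $d_j>0$, and let $\gamma(c)\ge0$ be the gap in \eqref{eq:chain} for $(t-c)^+$. This function is continuous. If $z_1\le-1$ and $M_2<c<M_1$, the right-hand side is $(M_1-c)z_1<0$. If $z_q\ge2$ and $0<c<M_q$, it is $T-cz_q<T-c$. So $\gamma$ is positive somewhere unless all $z_j\in\{0,1\}$. On $[-K,K]$, the function $t^2$ differs from $2\int_{-K}^K(t-c)^+dc$ by an affine function. For large $K$, the gap for $t^2$ is therefore $2\int_{-K}^K\gamma(c)\,dc$, which proves the last claim. \qed

\subsection{Proof of Theorem \ref{thm:convex}}
\noindent\emph{Part (a).} For the competitor $D$, let $L_j=\sum_{0\le r\le j}\Delta_rZ_r$, with $L_{-2}=L_{-1}=\Delta_{-1}=0$. For $D^*$, let $R_s=\sum_{r\ge s}W_r^*$, with $R_{m+1}=0$. By \eqref{eq:parts}, it suffices to show that $E[\varphi(L_{N-1})]\ge E[\varphi(R_1)]$ for every convex $\varphi$.

For $1\le s\le m+1$, define the convex functions
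\[ F_s(t)=E[\varphi(t+R_s)],\qquad K_s(t)=E[\varphi(t+R_s)\mid\xi_{s-1}=b_{s-1}]. \]
The conditioning event has probability $a_{s-1}/\tau>0$. For $0\le s\le m$, let
\[ A_s=L_{i_s-1},\qquad A_s'=L_{i_s-2}+\Delta_{i_s-1}, \]
so that $A_s'$ is $A_s$ with $Z_{i_s-1}$ replaced by one. Define
\[ \Psi_s=E[K_{s+1}(A_s)+F_{s+1}(A_s')-K_{s+1}(A_s')]. \]
Then $\Psi_m=E[\varphi(L_{N-1})]$ and $\Psi_0=F_1(0)=E[\varphi(R_1)]$. I show that $\Psi_s\ge\Psi_{s-1}$ for $1\le s\le m$.

Fix $s$ and abbreviate
\[ h=i_{s-1},\quad i=i_s,\quad b=b_{s-1},\quad a=a_s,\quad \Delta=\Delta_{i-1},\quad A=A_{s-1},\quad A'=A_{s-1}'. \]
Recall that $h\le i-2$. For $h\le j\le i-2$, let $M_j=\sum_{r=j}^{i-2}\Delta_r$, and let $M_{i-1}=0$. Define
\begin{align*}
f(t)&=F_{s+1}(t+\Delta),&\psi_j(t)&=f(t+M_j)-f(t+M_{j+1}),\\
\eta(t)&=K_{s+1}(t+\Delta)-K_{s+1}(t),&H(t)&=f(t)+\sum_{h<j\le i-2}\alpha_j\psi_j(t)-a\eta(t).
\end{align*}
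The function $f$ is convex. The functions $\psi_j$ and $\eta$ are increments of convex functions, so they are nondecreasing.

\medskip
\noindent\emph{Step 1: a recursion for $D^*$.} I claim that
\begin{equation}\label{eq:rec}
K_s=H,\qquad F_s=H+b\psi_h.
\end{equation}
Write $R=R_{s+1}$. The equality case of Lemma \ref{lem:chain}, applied to $(Z_j^*:j\in J_s)$ and $\varphi(t+R+\cdot)$, gives
\begin{align*}
\varphi(t+R_s)={}&\varphi(t+\Delta+R)-(1-Z_{i-1}^*)\big(\varphi(t+\Delta+R)-\varphi(t+R)\big)\\
&+\sum_{j=h}^{i-2}Z_j^*\big(\varphi(t+\Delta+M_j+R)-\varphi(t+\Delta+M_{j+1}+R)\big).
\end{align*}
By \eqref{eq:rep}, $\xi_{s-1}$, $U_s$, and $(\xi_s,R)$ are mutually independent.

For $j\le i-2$, $Z_j^*$ is a function of $(\xi_{s-1},U_s)$. Its mean given $\xi_{s-1}$ is $\alpha_j$ if $j>h$ and $b-\xi_{s-1}$ if $j=h$. The mean of $1-Z_{i-1}^*$ given $(\xi_{s-1},\xi_s,R)$ is $a+\xi_s=\tau I\{\xi_s=b_s\}$, and $P\{\xi_s=b_s\}=a/\tau$. Hence
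\[ E[\varphi(t+R_s)\mid\xi_{s-1}]=H(t)+(b-\xi_{s-1})\psi_h(t). \]
Setting $\xi_{s-1}=b$ gives the first identity in \eqref{eq:rec}. Averaging over $\xi_{s-1}$ gives the second.

\medskip
\noindent\emph{Step 2: the last count in $J_s$.} Let $C=\sum_{j=h}^{i-2}\Delta_jZ_j$ and $x=Z_{i-1}$. Then
\begin{equation}\label{eq:psi}
\Psi_s=E[f(A+C)]+E[K_{s+1}(A+C+\Delta x)-K_{s+1}(A+C+\Delta)].
\end{equation}
At the integers, a convex function lies above the line through its values at zero and one. Therefore
\begin{align*}
K_{s+1}(A+C+\Delta x)-K_{s+1}(A+C+\Delta)&\ge(x-1)\eta(A+C)\\
&\ge(x-1)\eta(A+\min(C,0)).
\end{align*}
If $x\ge1$, the second inequality holds because $\eta$ is nondecreasing. If $x\le0$, then $Z_j\le0$ on $J_s$, so $C\le0$ and it is an equality.

The variable $\eta(A+\min(C,0))$ is a nondecreasing function of $Z_0,\dots,Z_{i-2}$, and $E[x-1]=-a$. By \eqref{eq:A}, the second expectation in \eqref{eq:psi} is therefore at least
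\begin{equation}\label{eq:step2}
-aE[\eta(A+\min(C,0))]\ge-aE[\eta(A)].
\end{equation}

\medskip
\noindent\emph{Step 3: the other counts in $J_s$.} Lemma \ref{lem:chain}, applied to $f(A+\cdot)$, gives
\[ f(A+C)\ge f(A)+\sum_{j=h}^{i-2}Z_j\psi_j(A). \]
For $j>h$, condition \eqref{eq:A} gives $E[Z_j\psi_j(A)]\ge\alpha_jE[\psi_j(A)]$.

For $j=h$, I first show that $Z_h\psi_h(A)\ge Z_h\psi_h(A')$. This is trivial if $Z_h=0$, which covers $s=1$. If $Z_h\ge1$, then \eqref{eq:bdry} gives $Z_{h-1}\ge1$, so $A\ge A'$. If $Z_h\le-1$, it gives $Z_{h-1}\le0$, so $A\le A'$. In both cases the inequality follows because $\psi_h$ is nondecreasing. Applying \eqref{eq:A} to $\psi_h(A')$ now yields $E[Z_h\psi_h(A)]\ge bE[\psi_h(A')]$.

Combining these bounds with \eqref{eq:psi} and \eqref{eq:step2}, and then using \eqref{eq:rec}, I obtain
\[ \Psi_s\ge E[H(A)]+bE[\psi_h(A')]=E[K_s(A)+F_s(A')-K_s(A')]=\Psi_{s-1}. \]
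This proves part (a).

\medskip
\noindent\emph{Part (b).} Write $\hat\theta-\theta_N=G(D)/N+\varepsilon$. Given $D$, the term $\varepsilon$ is the mean of $m$ i.i.d.\ treated residuals minus the mean of $N-m$ i.i.d.\ control residuals, and the two means are independent. Its distribution depends neither on the realized assignment nor on the design. Apply part (a) to the convex function $t\mapsto E[\varphi(t/N+\varepsilon)]$. If this function is not finite, approximate $\varphi$ from below by an increasing sequence of Lipschitz convex functions and use monotone convergence.

\medskip
\noindent\emph{Part (c).} Condition \eqref{eq:A} implies $\cov[Z_j,Z_r]\ge0$ for all $j$ and $r$. By Remark \ref{rem:weak}, a minimizer $D\in\mathcal A$ has the same covariance matrix as $D^*$. Hence $T=\sum_i2^{-i}D_i$ and $T^*=\sum_i2^{-i}D_i^*$ have the same mean and variance.

By part (a), the continuous function $c\mapsto E[(T-c)^+]-E[(T^*-c)^+]$ is nonnegative. Its integral is $(\var[T]-\var[T^*])/2=0$, so it vanishes, and $T$ and $T^*$ have the same distribution. Because $T$ determines $D$, the two designs coincide. \qed

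\subsection{Proof of Theorem \ref{thm:strict}}
If $l\ge2$, then $\tau<1/2$, $m\ge2$, $b_1>0$, and $3\le i_1\le(k+1)/2<k$. By \eqref{eq:vstar}, $D_1^*$ is correlated only with $D_2^*,\dots,D_{i_1}^*$.

Under a stratified design, every stratum size is a multiple of $k$, so $D_1$ is correlated with at least $k-1$ other assignments. Under ordered pivotal sampling, which belongs to $\mathcal N$, Deville's formula for non-boundary units in adjacent strata (Chauvet, 2012, Theorem 5.2) gives
\[ \cov[D_1,D_{i_1+1}]=-\frac{\tau^2a_1b_1}{(1-a_1)(1-b_1)}\ne0. \]
In both cases the covariance matrix differs from that of $D^*$, and Theorem \ref{thm:mse} gives strict inequality.

For the last claim, take $g_i=-i$ without loss of generality. A stratum of size $n\ge k$ contributes $\tau(1-\tau)n/(n-1)$ times the sum of squared deviations of its indices from their mean. That sum is at least $n(n^2-1)/12$. Hence
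\[ V(D)\ge N\tau(1-\tau)k(k+1)/12\ge mk^2/24. \]
On the other hand, $0\le W_s^*\le|J_s|\le1/\tau+1\le3/(2\tau)$, so $\var[W_s^*]\le9/(16\tau^2)$. Also, $2a_sb_s\le\tau^2/2\le1/(32\tau^2)$. Thus $V(D^*)\le19m/(32\tau^2)$, and the ratio is at least $4l^2/57\ge l^2/15$. \qed

\subsection{Proof of Theorem \ref{thm:limits}}
\noindent\emph{Part (a).} Treat one unit in each of $\{1,2\}$, $\{3,4\}$, and $\{5,6\}$. Then $Z_1$, $Z_3$, and $Z_5$ can be fair coins with any joint distribution, so any one of the sums $Z_1+Z_3$, $Z_1+Z_5$, and $Z_3+Z_5$ can be made constant. Up to a constant, each sum is $\sum_ig_iD_i$ for a nonincreasing $g$. Under a uniformly optimal design, all three sums would therefore equal their mean, which is one. This gives $Z_1=1/2$, which is impossible.

\medskip
\noindent\emph{Part (b).} Let $L=\{1,2,3\}$ and $R=\{5,6,7\}$. Let $\mathcal F$ consist of the schemes in the class that treat at most one unit in each of $L$ and $R$. Such a scheme is determined by the numbers $w_{ij}=-\cov[D_i,D_j]$ for $i\in L$ and $j\in R$. The treated pairs $\{i,j\}$, $\{i,4\}$, and $\{4,j\}$ have probabilities
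\[ p_ip_j-w_{ij},\qquad p_i/4+\sum_{j\in R}w_{ij},\qquad p_j/4+\sum_{i\in L}w_{ij}. \]
An array $w$ therefore defines a member of $\mathcal F$ if and only if
\[ 0\le w_{ij}\le p_ip_j,\qquad\sum_{j\in R}w_{ij}\le p_i/4,\qquad\sum_{i\in L}w_{ij}\le p_j/4,\qquad\sum_{i\in L,\,j\in R}w_{ij}=1/16. \]
One such array, $w'$, equals $1/64$ on $\{2,3\}\times\{5,6\}$ and zero elsewhere. Another, $w''$, equals $1/32$ at $(1,5)$ and $(3,7)$ and zero elsewhere.

An integer variable with mean $3/4$ has variance at least $3/16$, with equality only if it takes values in $\{0,1\}$. Taking $g_i=I\{i\in L\}$ and $g_i=-I\{i\in R\}$ shows that a uniformly optimal scheme must lie in $\mathcal F$.

For $u\in L$ and $v\in R$, take $g_i=I\{i\le u\}-I\{i\ge v\}$. On $\mathcal F$, the variance is a constant plus $2\sum_{i\le u,\,j\ge v}w_{ij}$. This sum vanishes under $w'$ for $(u,v)=(1,5)$ and $(3,7)$, and under $w''$ for $(u,v)=(2,6)$. A uniformly optimal array must make all three sums vanish, so it is supported on $\{(2,5),(3,5),(3,6)\}$. Its total is then at most $3/64<1/16$, a contradiction. \qed

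\end{document}
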